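# Shallow Boolean and Clifford gadgets on LDPC codes of growing distance cannot achieve constant volume overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishna and Zémor asked whether a circuit of volume $V$ can be simulated in volume $O(V)$ while being protected against a growing number of errors. We prove that it cannot, for simulations that move by shallow gadgets between codes with bounded-weight, bounded-degree checks. The input and output codes are fixed. The intermediate codes may depend on the simulated circuit, and connectivity is unrestricted.

For circuits of width $k$ and codes of distance at least $\log k$, the overhead is $\Omega(\log\log k)$ in two settings. The first allows arbitrary Boolean gates and nonlinear, many-to-one encodings, for ideal depth up to $2^{\sqrt{\log k}}$. The second allows Clifford gadgets on quantum LDPC codes, for ideal depth up to $\sqrt k$. On one fixed quantum LDPC code of that distance, constant-depth Clifford gadgets need overhead $\Omega(\log k)$. We also prove a bound for arbitrary quantum gates acting on many small blocks of any fixed code. Error correction is free throughout, but feedforward used to perform a gate counts towards its depth.

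## 1 Introduction

Von Neumann's method makes a circuit reliable at the price of a logarithmic factor in its volume [1]. For communication, good codes reduce the corresponding factor to a constant. One would like them to do the same for computation.

**Main question:** Can every circuit of volume $V$ be simulated on encoded data in volume $O(V)$, using codes whose distance grows?

Krishna and Zémor [2] pose this question in Spielman's model [3], where the input arrives encoded, the output is left encoded, and the encoding is chosen before the circuit. They give evidence for a negative answer: a linear code with constant-depth targeted CNOT gadgets is locally decodable, so it cannot have both constant rate and growing distance.

Their argument recovers the control bit by comparing the input and output of one gadget. This leaves three ways to avoid it. A simulation could encode each message by many different words. It could change code as it goes, choosing each code to suit the rest of the computation. It could also give up simulating gates one at a time. The argument does not apply to quantum codes either, since their logical information cannot be read locally.

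**Our main result: Local checks force unbounded overhead.** We allow all three freedoms. We assume that at frequent intervals the state lies in *some* code whose small errors are detected by local checks. Under this assumption we show that constant overhead is impossible, both for Boolean circuits and for Clifford circuits.

The obstruction is the wiring of the ideal circuit. A layer of CNOT gates on $k$ bits takes about $k\log k$ bits to describe. A physical layer on $O(k)$ bits has equally many, so counting circuits directly gives nothing. We show that local checks make almost all of the physical wiring irrelevant to the encoded data.

**Additional context:** Quantum fault tolerance is possible with constant space overhead [4], and the accompanying time overhead has been reduced to a logarithm [5, 6]. Bharti, Haug and Tanggara [7] observe that wide computations would have constant volume overhead, given constant-rate codes with reliable constant-depth gadgets for every logical layer. Our results exclude such gadgets if they are Clifford circuits on LDPC codes, or arbitrary circuits on identical blocks of size $k^{o(1)}$, even with all-to-all connectivity.

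### 1.1 Technical Overview

#### 1.1.1 Our Model

Throughout, $k$ is even and sufficiently large, $1\le T\le\sqrt k$, $d\ge2$, and $w$ is a constant. Logarithms are to base 2.

**Ideal circuits.** Let $\mathcal A(k,T)$ be the set of $\frac k2\times\frac k2$ binary matrices with at most $T$ ones in each row and column. For $A\in\mathcal A(k,T)$ put
$$f_A(u,v)=(u,\;v+Au),$$
and let $U_A$ be the unitary that applies $f_A$ to basis states. By König's edge-colouring theorem, both have CNOT circuits of width $k$ and depth $T$, hence of volume $kT$. *Almost all* $A$ means all but a fraction $k^{-kT/10}$.

**Simulations.** A simulation is a sequence of circuits $G_1,\dots,G_J$, called *gadgets*. Each has $n$ inputs, $n$ outputs and depth at least 1. The moment after $G_j$ is *checkpoint* $j$. We write $D$ for the sum of the depths, so the volume is at least $nD$. We do not charge for scratch space inside a gadget. A gadget need not correspond to any part of the ideal circuit.

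A *$w$-check system* is a set of predicates on $n$ bits, such that each predicate reads at most $w$ positions and each position is read by at most $w$ predicates. A Boolean *interface* consists of arbitrary maps $\mathrm{Enc}$ and $\mathrm{Dec}$, from $k$-bit messages to words and back, together with a $w$-check system on the input of $\mathrm{Dec}$. The interface does not depend on $A$. If its words are shorter than $n$, then $\mathrm{Enc}$ pads with zeros and $\mathrm{Dec}$ ignores the extra positions.

**Definition 1.** A *$(w,d)$ Boolean simulation* of $f$ has gadgets made of arbitrary gates of fan-in at most 2, and satisfies $\mathrm{Dec}\circ G_J\circ\dots\circ G_1\circ\mathrm{Enc}=f$. It comes with sets $C_0,\dots,C_J\subseteq\{0,1\}^n$ such that $C_0$ contains the image of $\mathrm{Enc}$ and $G_j(C_{j-1})\subseteq C_j$. The *outcome* of $x\in C_j$ is $\mathrm{Dec}(G_J\cdots G_{j+1}(x))$. Each checkpoint $j\ge1$ has a $w$-check system, the last being that of the interface, such that:

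- (a) every word of $C_j$ passes all checks;
- (b) if $y$ passes all checks and differs from $x\in C_j$ in fewer than $d$ positions, then $y\in C_j$ and $y$ has the same outcome as $x$.

Thus an error of weight less than $d$ is either detected or harmless. LDPC codes of distance $d$ qualify. So does any code of distance $d$, linear or not, with a constant-depth, bounded-fan-out circuit $R$ that fixes codewords and reduces every error of weight less than $d$. For such a code the checks are the equations $R(y)_a=y_a$.

**Definition 2.** A *$(w,d)$ Clifford simulation* of $U_A$ comes with $w$-LDPC stabilizer or subsystem codes $Q_0,\dots,Q_J$ of distance at least $d$ (see Sec. 2.1). The gadget $G_j$ uses one- and two-qubit Clifford gates, fresh qubits in state $|0\rangle$, and discarding. It maps code states of $Q_{j-1}$ to code states of $Q_j$, and the logical state of its output depends only on the logical state of its input. The whole sequence acts as $U_A$ on the logical state.

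The interface consists of $Q_0$ and $Q_J$, each with $k$ logical qubits and a chosen logical basis. It does not depend on $A$, and is padded with qubits in state $|0\rangle$ if necessary.

Pauli measurements, followed by Pauli corrections controlled by parities of the outcomes, fit Definition 2 once they are written as Clifford gates. In both models, error correction at a checkpoint is free, however expensive its decoder. Gadgets are only required to work in the absence of faults, which makes the lower bounds stronger.

#### 1.1.2 Our Main Result

In the following theorems, $c>0$ is a constant depending only on $w$.

**Theorem 3 (Boolean circuits).** *Let $\Lambda=\min\{d,\ \log k/\log(T\log k)\}$. For every interface and almost all $A\in\mathcal A(k,T)$, every $(w,d)$ Boolean simulation of $f_A$ satisfies the following.*

1. *If all gadgets have depth at most $\frac18\log\Lambda$, then $nD\ge c\,kT\log\Lambda$.*
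2. *If all checkpoints use the same check system, and all gadgets have depth at most $\ell$ with $4^\ell\le\Lambda$, then $nD\ge c\,kT\Lambda/4^\ell$.*

**Theorem 4 (Clifford circuits).** *Let $\Lambda=\min\{d,\log k\}$. For every interface and almost all $A\in\mathcal A(k,T)$, every $(w,d)$ Clifford simulation of $U_A$ satisfies the following.*

1. *If all gadgets have depth at most $\frac18\log\Lambda$, then $nD\ge c\,kT\log\Lambda$.*
2. *If $Q_1=\dots=Q_J$, and all gadgets have depth at most $\ell$ with $4^\ell\le\Lambda$, then $nD\ge c\,kT\Lambda/4^\ell$.*

If the code consists of small blocks, we need neither Clifford gates nor a stabilizer structure.

**Theorem 5 (Arbitrary quantum gates).** *Fix a code on $n$ qubits that is a tensor power of an arbitrary subspace code of length $n_0$ and distance $d$, and designate $k$ of its logical qubits. Let $\Lambda=\min\{d,\ \log k/\log n_0\}$ and $4^\ell\le\Lambda$. Allow gadgets of depth at most $\ell$ that implement logical unitaries using arbitrary one- and two-qubit unitaries, fresh qubits and discarding. For almost all $A\in\mathcal A(k,T)$, every sequence of such gadgets that acts as $U_A$ on the designated qubits has $nD\ge c\,kT\Lambda/4^\ell$, with $c>0$ an absolute constant.*

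We comment on the scope of these statements.

1. The overhead $nD/kT$ is unbounded whenever $\Lambda\to\infty$. In Theorem 4 this only requires $d\to\infty$. Theorem 3 also needs $T=k^{o(1)}$, and Theorem 5 needs $n_0=k^{o(1)}$.

2. Under erasures at a constant rate $p$, the support of a logical operator of weight $d$ is lost with probability $p^d$. Failure probability $1/\mathrm{poly}(k)$ therefore requires $d=\Omega(\log k)$. For constant-depth gadgets, Theorem 4(2) then gives overhead $\Omega(\log k)$, which is von Neumann's factor.

3. For $T=1$ the depth restriction in part 1 can be dropped, since a deeper gadget already gives $nD\ge\frac18k\log\Lambda$. So at constant rate, a typical layer of CNOT gates needs depth $\Omega(\log\Lambda)$. Appendix A shows that this is tight in our model for polylogarithmic $d$.

4. By a union bound, the interface may depend on $A$ if it is drawn from a list of size $2^{o(kT\log k)}$. In particular, we may allow any encoding and decoding circuits of volume $o(kT)$. The bounds are therefore not caused by the choice of input and output codes.

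5. We do not prove a lower bound for all fault-tolerant circuits. Definition 2 excludes gates that rely on free, nonlocal processing of measurement outcomes, as in code surgery. We also leave open non-Clifford gadgets on large LDPC blocks, and deep simulations that rarely visit a locally checked code.

**Proof idea:** Call $(a,b)$ a *link* of a gadget if output $a$ reads input $b$. Two links touch if their outputs share a check and their inputs are close in a graph that records the local constraints on the input. The links then fall into clusters.

Each check sees different clusters as independent, so cutting a whole cluster violates no check. If the cluster has fewer than $d$ links, cutting it changes fewer than $d$ outputs, so the encoded data is unaffected. Only large clusters matter, and these are cheap to describe: one address for the cluster, then a short instruction for each link.

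Two difficulties remain. First, a classical code can have far too many local constraints, as the Hadamard code does. A sparsification lemma removes this problem at the cost of restricting the set of messages. Second, a code that depends on $A$ takes $\Theta(n\log n)$ bits to describe. We pay this only once every $L\approx\frac18\log\Lambda$ steps, and treat everything in between as a single gadget. The result is a description of most of $f_A$ in $O(nD\log k/L)$ bits, whereas $\Omega(kT\log k)$ bits are needed.

### 1.2 Related work

The classical $\Omega(s\log s)$ lower bound for functions of sensitivity $s$ [8] comes from the cost of reading unencoded inputs. In the coded model, Rachlin and Savage [9] bound the rate of codes with local component-wise products. The closest work is [2]. Its theorem does not assume local checks, so Theorem 3 does not contain it. In exchange for that assumption, we handle entire simulations with changing, nonlinear and many-to-one encodings.

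**Quantum setting:** Bharti, Haug and Tanggara [7] show that storing $k$ qubits for $T$ steps with error $\varepsilon$, under erasure noise with ideal recovery, has overhead $\Theta(1+\log(T/\varepsilon)/k)$. This is constant for the wide circuits studied here. Other bounds assume geometric locality [10], or restrict gadgets to forms such as transversal gates and automorphisms [11, 12].

Counting physical layers shows that some logical Clifford unitary needs depth $\Omega(k^2/(n\log n))$ [13, 14]. At constant rate this is the depth already needed without encoding, so it gives no overhead. Baspin [15] uses counting to bound the ancilla systems needed for addressable surgery. To our knowledge, Theorems 4 and 5 are the first superconstant overhead bounds for wide quantum circuits and general shallow gadgets of these types with unrestricted connectivity.

**Techniques:** Lemma 8 is a version of the sparsification lemma of Impagliazzo, Paturi and Zane [16]. Its proof adapts a weight function from the container algorithm of Campos and Samotij [17]. Cluster counting comes from LDPC threshold proofs [18, 4], and the view of gadgets as cycles in a product of codes appears, for example, in [19]. Lemma 7 counts sparse low-rank matrices as in [20]. The derivative computation in Lemma 12 is the Eastin–Knill argument [21], in the form used by Lu and Liu [22] to show that shallow circuits implement finitely many logical gates.

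## 2 Background & Notation

### 2.1 Basic Definitions

We identify $n$-qubit Pauli operators, up to phase, with vectors in $(\mathbb F_2^2)^n$. Orthogonality refers to the symplectic form. A subsystem code has a gauge group $\mathcal G$, a stabilizer $\mathcal S=\mathcal G\cap\mathcal G^\perp$ and a normalizer $\mathcal N=\mathcal S^\perp$. Its logical Pauli operators form the quotient $\mathcal N/\mathcal G$, and its distance is the least weight in $\mathcal N\setminus\mathcal G$. Stabilizer codes are the case $\mathcal G=\mathcal S$.

The code is *$w$-LDPC* if $\mathcal S$ and $\mathcal G$ each have a chosen generating set in which every generator has weight at most $w$ and every qubit meets at most $w$ generators.

A subspace code with projector $\Pi$ has distance at least $d$ if $\Pi O\Pi$ is a multiple of $\Pi$ for every operator $O$ on fewer than $d$ qubits.

### 2.2 Locality

Two vertices of a graph are *close* if they are equal or adjacent. The *graph* of a check system, or of a generating set, joins two positions if they occur in a common check or generator. In our setting each vertex of such a graph is close to at most $w^2$ vertices, so the graph can be described in $O(n\log n)$ bits.

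Let $H$ and $\Gamma$ be graphs on $[n]$. A *link* is a pair $(a,b)\in[n]^2$. Links $(a,b)$ and $(a',b')$ *touch* if $a,a'$ are close in $H$ and $b,b'$ are close in $\Gamma$. The *clusters* of a set of links are its connected components under touching. A cluster is *small* if it has fewer than $d$ links, and *large* otherwise.

For a clique $h$ of $H$ and a cluster $\kappa$, define
$$B_\kappa(h)=\{b:(a,b)\in\kappa\text{ for some }a\in h\}.$$
The definition of touching gives the following separation property:
$$\kappa\ne\kappa'\ \Longrightarrow\ \text{no vertex of }B_\kappa(h)\text{ is close in }\Gamma\text{ to a vertex of }B_{\kappa'}(h).\tag{1}$$

**Lemma 6.** *Suppose each link touches at most $\Delta$ links. The number of sets of at most $rn$ links with no small cluster is at most $(n^2+1)^{rn/d}(\Delta+1)^{2rn}$.*

*Proof.* There are at most $rn/d$ clusters. List one root link from each. A cluster of $t$ links is traversed by a walk of $2(t-1)$ steps from its root, and each step has at most $\Delta$ choices. Write these walks in order, ending each with a stop symbol, and pad with stop symbols to length $2rn$. The roots and this string determine the set. ∎

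### 2.3 Gates & Circuits

All three theorems follow from the fact that $f_A$ has no short description, even on an exponentially small fraction of its inputs.

**Lemma 7.** *Fix a procedure that maps a string of at most $\frac1{10}kT\log k$ bits to a set $S\subseteq\{0,1\}^k$ of size at least $2^{0.99k}$ and a function on $S$. For almost all $A\in\mathcal A(k,T)$, no string produces a restriction of $f_A$.*

*Proof.* Let $s=\lfloor k/2T\rfloor\ge\sqrt k/2-1$. Every $T\times T$ array of $s\times s$ permutation matrices, padded with zeros, lies in $\mathcal A(k,T)$. Hence
$$\log|\mathcal A(k,T)|\ge T^2s\log(s/e)\ge(\tfrac14-o(1))\,kT\log k .$$

Suppose one string serves both $A$ and $A'$. The linear map $f_A-f_{A'}$ vanishes on $S$, so $B=A-A'$ has rank at most $k/100$. Let $I$ and $I'$ index a row basis and a column basis of $B$. Then
$$B=B[\cdot,I']\;B[I,I']^{-1}\,B[I,\cdot],$$
so $B$ is determined by $I$, $I'$ and at most $k/50$ vectors of weight at most $2T$. One string therefore serves at most $2^kk^{kT/25}$ matrices. The lemma follows because $\frac14-\frac1{25}-\frac1{10}>\frac1{10}$. ∎

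## 3 Main result

We first show how to describe a single gadget cheaply in each of the three models. Sec. 3.6 combines these descriptions.

### 3.1 Every Code Has a Large Subset with Sparse Local Constraints

The input of a gadget ranges over an arbitrary set of words. The next lemma gives a large subset in which far-apart positions can be set independently, as long as we look at only a few positions at once.

**Lemma 8.** *Let $X\subseteq\{0,1\}^n$ be non-empty, and let $q\ge1$ and $K\ge4q$ be integers. There are a non-empty $X'\subseteq X$ and a graph $\Gamma$ on $[n]$ with the following properties.*

1. *$\log|X'|\ge\log|X|-24q^2n(\log K)/K$.*
2. *Each vertex of $\Gamma$ is close to at most $K^q$ vertices.*
3. *Let $B_1,\dots,B_t\subseteq[n]$ have total size at most $q$, with no vertex of one close to a vertex of another. For all $x^1,\dots,x^t\in X'$, some $z\in X'$ agrees with $x^i$ on $B_i$ for every $i$.*

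The proof is in Sec. 3.5. We fix one choice of $(X',\Gamma)$ for each $(X,q,K)$, so that anyone who knows $X$ also knows $X'$ and $\Gamma$.

### 3.2 Small Clusters Can Be Cut

**Lemma 9.** *Let $r$ be a power of 2, let $q=wr$, and let $X,X',\Gamma,K$ be as in Lemma 8. Let $H$ be the graph of a $w$-check system. There is a family $\mathcal F$ of maps $\{0,1\}^n\to\{0,1\}^n$, depending only on $H,\Gamma,r,d$, with*
$$\log|\mathcal F|=O\!\left(\frac{rn\log n}{d}+r^2n\log K\right),$$
*that has the following property. Let $C$ be the set at a checkpoint with check graph $H$, and let $G$ be a circuit of depth at most $\log r$ with $G(X)\subseteq C$. Then there is $\widetilde G\in\mathcal F$ such that, for every $x\in X'$, the word $\widetilde G(x)$ lies in $C$ and has the same outcome as $G(x)$.*

*Proof.* Unfold each output $a$ of $G$ into a complete binary formula with $r$ leaves. Take the links $(a,b)$ such that input $b$ labels a leaf of the formula for $a$. There are at most $rn$ of them. Form their clusters using $H$ and $\Gamma$.

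Suppose we give each cluster $\kappa$ its own word $\xi^\kappa\in X'$. Define a word $G[\xi]$ by evaluating the formulas, where a leaf $b$ of the formula for $a$ takes the value $\xi^\kappa_b$ for the cluster $\kappa$ containing $(a,b)$.

We claim that $G[\xi]$ passes every check. Let $h$ be the set of positions read by a check. It is a clique of $H$, and the sets $B_\kappa(h)$ have total size at most $wr=q$. By (1) and Lemma 8(3), some $z\in X'$ agrees with $\xi^\kappa$ on $B_\kappa(h)$ for every $\kappa$. Then $G[\xi]$ agrees on $h$ with $G(z)\in C$, which passes the check by Definition 1(a).

Fix $x^*\in X'$ and let $x\in X'$. Start with $\xi^\kappa=x$ for all $\kappa$, so that $G[\xi]=G(x)$. Now switch the small clusters from $x$ to $x^*$, one at a time. Each switch changes fewer than $d$ outputs and gives a word that passes all checks. By Definition 1(b), every word in this sequence lies in $C$ and has the outcome of $G(x)$. Let $\widetilde G(x)$ be the last word.

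It remains to count the maps $\widetilde G$ that can arise. Lemma 6, with $\Delta=w^2K^{wr}$, bounds the choices for the union of the large clusters. Given this union, each leaf of the formula for $a$ is either a constant or one of at most $r$ surviving links at $a$. So each formula has at most $16^r(r+2)^r$ choices. Let $\mathcal F$ consist of all maps described in this way. ∎

### 3.3 Clifford Gadgets

For quantum codes, the distance itself provides the independence that Lemma 8 supplied. We first pass to linear algebra. Write $\mathcal N_j$ and $\mathcal G_j$ for the normalizer and gauge group of $Q_j$.

**Claim 10.** *A Clifford simulation of $U_A$ determines linear maps $M_1,\dots,M_J$ on Pauli operators such that:*

1. *if $G_j$ has depth $\ell_j$, each output qubit of $M_j$ depends on at most $2^{\ell_j}$ input qubits;*
2. *$M_j\mathcal N_{j-1}\subseteq\mathcal N_j$;*
3. *$M_J\cdots M_{j+1}\mathcal G_j\subseteq\mathcal G_J$;*
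4. *the map $\mathcal N_0/\mathcal G_0\to\mathcal N_J/\mathcal G_J$ induced by $M_J\cdots M_1$ is conjugation by $U_A$. In particular, it determines $A$.*

*Proof.* To define $M_jP$, extend $P$ by the identity on fresh qubits, conjugate it through the gates, and drop the discarded qubits. This gives (1), and also
$$G_j(P\rho P^\dagger)=(M_jP)\,G_j(\rho)\,(M_jP)^\dagger .$$
If $\rho$ is a code state and $P\in\mathcal N_{j-1}$, then both $G_j(\rho)$ and the left side are code states. So $M_jP$ commutes with the stabilizer of $Q_j$, which is (2).

Applying $P\in\mathcal G_j$ at checkpoint $j$ does not change the logical state there, so it does not change the final logical state. The final logical state ranges over all $k$-qubit states as the input varies. Hence $M_J\cdots M_{j+1}P$ is logically trivial, which is (3).

Similarly, applying a logical Pauli $\bar P$ to the input conjugates every final logical state by $U_A\bar PU_A^\dagger$. This gives (4). On $X$-type operators that map is $f_A$. ∎

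View a linear map $M$ on Pauli operators as an $n\times n$ array of $2\times2$ blocks. Its links are the positions of the non-zero blocks. For a cluster $\kappa$, let $M_\kappa$ keep only the blocks in $\kappa$.

**Lemma 11.** *Let $Q$ and $Q'$ have distance at least $d$, and suppose $M\mathcal N\subseteq\mathcal N'$. Form clusters using the graph $H$ of the stabilizer generators of $Q'$ and the graph $\Gamma$ of the gauge generators of $Q$. Then $M_\kappa\mathcal N\subseteq\mathcal G'$ for every small cluster $\kappa$.*

*Proof.* Let $s$ be a stabilizer generator of $Q'$ with support $h$, and let $*$ denote the symplectic adjoint. Since $M\mathcal N\subseteq\mathcal N'$, the vector $u=M^*s$ lies in $\mathcal N^\perp=\mathcal S$. In particular, $u$ commutes with every gauge generator of $Q$.

We have $u=\sum_\kappa u_\kappa$, where $u_\kappa=M_\kappa^*s$ is supported on $B_\kappa(h)$. By (1), a gauge generator meets at most one of these sets. Hence every $u_\kappa$ lies in $\mathcal G^\perp\subseteq\mathcal N$. If $\kappa$ is small, then $u_\kappa$ has weight less than $d$, so it also lies in $\mathcal G$, and therefore in $\mathcal S$.

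It follows that for small $\kappa$ and $P\in\mathcal N$, the operator $M_\kappa P$ commutes with $s$. As $s$ was arbitrary, $M_\kappa P\in\mathcal N'$. Its weight is less than $d$, so it lies in $\mathcal G'$. ∎

### 3.4 Arbitrary Gates on Small Blocks

We use two facts from real algebraic geometry. A subset of $\mathbb R^v$ defined by polynomial equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{v-1}$ connected components [23]. Any two points of one component are joined, within that component, by a continuous path that is smooth except at finitely many points [24].

**Lemma 12.** *For the code of Theorem 5 and $2^\ell<d$, the number of logical unitaries, up to phase, that have gadgets of depth at most $\ell$ is at most*
$$\exp O\!\left(2^\ell n\Big(\ell+\log n_0+\frac{\log n}{d}\Big)\right).$$

*Proof.* Let a gadget implement $U$. Up to phase, $U$ is determined by the operators $U^\dagger OU$, where $O$ ranges over the logical operators of single output blocks. We describe these one block at a time.

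Put $R=2^\ell n_0$. The past light cone of an output block has at most $R$ wires and at most $R$ gates. Label the input blocks that it meets by $1,\dots,t$. The *shape* of the cone records:

- the layer and wires of each gate;
- the wires that form the output block, in order;
- the source of each wire, which is either a fresh qubit or a position in one of the labelled blocks.

The shape does not record which actual blocks carry the labels. There are $R^{O(R)}$ shapes.

Fix a shape and let $\theta$ list its gates. Let $W_\theta$ be the isometry that encodes $t$ blocks, adds the fresh qubits and applies these gates. Let $\Pi$ be the code projector on the output block. Unitarity of the gates and the condition $\Pi W_\theta=W_\theta$ are equations of degree at most $R$ in at most $32R$ real variables. Their solution set has $R^{O(R)}$ components, and it contains the gates of our gadget.

We claim that for every operator $O=\Pi O\Pi$ on the output block, $W_\theta^\dagger OW_\theta$ is constant on each component. Along a smooth path, $\dot W=\sum_gE_gW$. Here $E_g$ is the anti-Hermitian operator $\dot gg^{-1}$ conjugated by the later gates, so it acts on at most $2^\ell<d$ qubits. By the distance condition, $\Pi E_g\Pi=\Pi\otimes E_g'$, where $E'_g$ acts outside the output block. Therefore the derivative of $W^\dagger OW$ is
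$$\sum_gW^\dagger[O,\Pi E_g\Pi]W=0 ,$$
which proves the claim.

For our gadget, $U^\dagger OU$ equals $W_\theta^\dagger OW_\theta$ on the labelled blocks and the identity elsewhere. By the distance condition, it also acts as the identity on any labelled block that supplies fewer than $d$ wires. At most $R/d$ blocks remain.

So the shape, the component and the names of these remaining blocks determine $U^\dagger OU$ for all $O$. Together they take $O(R\log R+(R/d)\log n)$ bits. Summing over the $n/n_0$ output blocks gives the bound. ∎

### 3.5 Proof of Lemma 8

A *pattern* assigns values to between 1 and $q$ positions. We regard it as a set of literals. We maintain a set $Y\subseteq X$ and a family $\mathcal P$ of patterns, such that no member of $\mathcal P$ contains another and no member occurs in a word of $Y$. Initially $Y=X$ and $\mathcal P=\emptyset$. To *insert* a pattern is to delete all members that contain it and then add it.

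Put $\tau=1/(4q)$, so that $\tau K\ge1$. For a pattern $\lambda$ and $s>|\lambda|$, let $\deg_s(\lambda)$ count the members of size $s$ that contain $\lambda$. Call $(\lambda,s)$ *heavy* if $\deg_s(\lambda)\ge\tau K^{s-|\lambda|}$.

We repeat the following. If there is a heavy pair, choose one with $s$ minimal and, subject to that, with $|\lambda|$ maximal, and apply (A) or (B). If there is none, apply (C).

- **(A)** If $\lambda$ occurs in at most a fraction $K^{-q}$ of $Y$, remove those words and insert $\lambda$.
- **(B)** Otherwise, keep only the words in which $\lambda$ occurs. Insert $e\setminus\lambda$ for every $e\supseteq\lambda$ that was a member of size $s$ at the start of the step.
- **(C)** If some pattern occurs in no word of $Y$ and contains no member, insert it. If there is no such pattern, stop.

Each step keeps $Y$ non-empty and inserts only patterns absent from the new $Y$. In (A) and (B) the inserted patterns are proper subsets of members, so they contain no member. The patterns inserted in one step are distinct and have a common size $t$. Thus the stated conditions are maintained.

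**Degrees stay bounded.** We claim that at all times
$$\deg_t(\mu)\le2\tau K^{t-|\mu|}\qquad\text{for all patterns }\mu\text{ and all }t>|\mu|.\tag{2}$$
A step that inserts patterns of size $t$ can increase degrees only at size $t$. Before the step, no pair $(\mu,t)$ is heavy. In (A) and (B) this is because $t<s$.

Steps (A) and (C) increase $\deg_t(\mu)$ by at most $1\le\tau K^{t-|\mu|}$. Step (B) can increase it only if $\mu$ and $\lambda$ use disjoint positions, and then by $\deg_s(\lambda\cup\mu)$. Since $|\lambda\cup\mu|<s$ and $|\lambda|$ was maximal, this is less than $\tau K^{t-|\mu|}$. This proves (2).

**Few words are lost.** Let $\Phi=\sum_{e\in\mathcal P}K^{-|e|}$. Summing over the $2n$ literals and using (2),
$$\Phi\le2n\,(1+2q\tau)/K=3n/K .$$
Inserting a pattern of size $t$ adds $K^{-t}$ to $\Phi$. By (2), it deletes members of total weight at most $2q\tau K^{-t}=K^{-t}/2$. So every step increases $\Phi$ by at least $K^{-q}/2$, and the process stops. Step (B) inserts at least $\tau K^t$ patterns, so it increases $\Phi$ by at least $1/(8q)$.

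Step (A) lowers $\log|Y|$ by at most $2K^{-q}$, and step (B) lowers it by at most $q\log K$. In each case the loss is at most $8q^2\log K$ times the increase in $\Phi$. Taking $X'$ to be the final $Y$ gives property 1.

**The graph.** Let $\Gamma$ join two positions if they occur in a common member of the final $\mathcal P$. No pair is heavy at the end, so every vertex has degree at most $2\sum_{s=2}^qq\tau K^{s-1}\le K^{q-1}$. This gives property 2.

Finally, suppose property 3 fails. The pattern that agrees with $x^i$ on each $B_i$ then occurs in no word of $X'$. Since the process stopped, this pattern contains a member $e$. The positions of $e$ form a clique of $\Gamma$, so they lie in a single $B_i$. Then $e$ occurs in $x^i\in X'$, a contradiction. ∎

### 3.6 Proof of Theorems 3, 4 and 5

Suppose that a simulation violates the claimed bound. We describe $f_A$, on at least $2^{0.99k}$ inputs, using $O(c\,kT\log k)+O(\log k)$ bits. For small $c$, Lemma 7 then finishes the proof. The reader of the description knows $k,T,w,d$ and the interface or fixed code.

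In every case $\Lambda\le\log k$. Taking $c\le1$, we therefore have $nD\le kT\log k$ and $\log n\le2\log k$. A header of $O(\log k)$ bits records $n$, $\ell$, the number of stages defined below, and which part of the theorem is violated.

**Stages.** For part 1 of Theorems 3 and 4, put $L=\lfloor\frac18\log\Lambda\rfloor$. Gadgets have depth at least 1, so $L\ge1$ and hence $L\ge\frac1{16}\log\Lambda$. Group consecutive gadgets into *stages*, ending a stage as soon as its depth reaches $L$. Every stage has depth less than $2L$, and there are at most $D/L$ stages besides the last. Put $r=4^L$, so that $r^2\le\sqrt\Lambda$.

At the end of each stage but the last, we write down the check graph, or the stabilizer and gauge graphs. This takes
$$O\big(nD\log k/\log\Lambda\big)\tag{3}$$
bits. The graphs at the last checkpoint belong to the interface.

For part 2, and for Theorem 5, each gadget is a stage and $r=2^\ell$. No graphs need to be written down.

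In all cases there are at most $D$ stages, each has depth at most $\log r$, and $r\le\log k$. We will spend
$$O\big(r^2n\log k/\Lambda\big)\tag{4}$$
further bits per stage. Apart from the header, (3) and (4) total $O(nD\log k/\log\Lambda)$ bits in part 1, and $O(4^\ell nD\log k/\Lambda)$ bits otherwise. Both totals are $O(c\,kT\log k)$, as required.

*Proof of Theorem 3.* Put $q=wr$ and $K=\lceil T^2\log^5k\rceil$. Then $K\ge4q$, and both $\log K$ and $(\log n)/d$ are $O(\log k/\Lambda)$.

Let $X_0$ be the image of $\mathrm{Enc}$. Suppose the reader knows $X_{i-1}$, which is contained in the checkpoint set at the start of stage $i$. The reader then knows the pair $(X'_{i-1},\Gamma_{i-1})$ of Lemma 8. It also knows the check graph at the end of the stage, and hence the family $\mathcal F$ of Lemma 9. We name the map $\widetilde G_i\in\mathcal F$ that Lemma 9 provides for this stage, at cost (4), and set $X_i=\widetilde G_i(X'_{i-1})$.

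The reader follows each message $m$ from $\mathrm{Enc}(m)$ through these maps, and drops it if its word ever falls outside $X'_{i-1}$. By Lemma 9, the word of a surviving message always has outcome $f_A(m)$. Since $f_A$ is injective, distinct survivors have distinct words. So the number of survivors after stage $i$ is $|X_i|$.

By Lemma 8(1), the total decrease in $\log|X_i|$ over all stages is at most
$$24q^2nD\,\frac{\log K}{K}\le24w^2\,kT\log^3k\cdot\frac{\log K}{K}=o(k).$$
Thus at least $2^{0.99k}$ messages survive. For each of them, the reader obtains $f_A(m)$ by applying $\mathrm{Dec}$ to its final word. ∎

*Proof of Theorem 4.* Re-index the codes by stages $1,\dots,s$, and let $M_i$ be the product of the maps of Claim 10 over stage $i$. It has at most $rn$ links. Let $\widetilde M_i$ keep only its large clusters. By Lemma 6 with $\Delta=w^4$, and with four bits for each block, $\widetilde M_i$ takes $O(rn(1+(\log n)/d))$ bits. This is within (4).

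By Lemma 11, $M_i-\widetilde M_i$ maps $\mathcal N_{i-1}$ into $\mathcal G_i\subseteq\mathcal N_i$. In particular, $\widetilde M_i$ maps $\mathcal N_{i-1}$ into $\mathcal N_i$. Now
$$M_s\cdots M_1-\widetilde M_s\cdots\widetilde M_1=\sum_{i=1}^sM_s\cdots M_{i+1}\,(M_i-\widetilde M_i)\,\widetilde M_{i-1}\cdots\widetilde M_1 .$$
By Claim 10(3), each term maps $\mathcal N_0$ into $\mathcal G_s$. So the two products induce the same map on logical Pauli operators. By Claim 10(4), the reader recovers $A$. ∎

*Proof of Theorem 5.* We have $2^\ell\le\sqrt\Lambda<d$, so Lemma 12 applies. The logical unitary of each gadget can be named in $O(4^\ell n\log k/\Lambda)$ bits, which is (4). The product of these unitaries determines $A$. ∎

## A Explicit schemes that meet the bounds

Two standard constructions show where our hypotheses cannot give more.

**Constant-depth gadgets.** Repeat each bit $d$ times, check that consecutive copies agree, and apply each CNOT to all copies in parallel. This is a $(2,d)$ Boolean simulation with one check system, $\ell=1$ and $nD=dkT$. So Theorem 3(2) is tight up to a constant factor when $\ell=1$, $w\ge 2$ and $4\le d\le\log k/\log(T\log k)$.

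**Constant rate.** Let $T=1$, and let $d$ grow at most polylogarithmically in $k$, so that $\log\Lambda=\Theta(\log d)$ in Theorems 3 and 4. Take a constant-rate classical or quantum LDPC code of distance at least $d$ and length $n_0=d^{O(1)}$ [25, 26]. Let $k$ be a multiple of its dimension, and encode the data in independent blocks.

A gadget can unencode every block, apply the CNOT layer, and encode again. With scratch space, any linear map on $n_0$ bits has depth $O(\log n_0)$, and so does any Clifford unitary on $n_0$ qubits [27, 28]. Hence $n=O(k)$ and $D=O(\log d)$, which matches Remark 3. This gadget leaves the data unprotected between checkpoints. In this range, a stronger bound on $nD$ would have to use an additional hypothesis, such as tolerance of faults inside a gadget.
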